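# A Short Proof that Multiplicative Weights Diverge in Shapley's Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why do multiplicative weight updates miss the Nash equilibrium of Shapley's $3\times3$ game, even on average? Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant established this failure by following the players through a sequence of nearly pure phases. We replace that analysis with a compactness argument and a single one-step inequality. When the players share an update parameter, of any size, we obtain their theorem together with its converse: the cumulative distributions diverge exactly when the fully mixed initial distributions differ. Their theorem is also stated for unequal parameters, and we show that it is false for every unequal pair. In its place we prove a divergence criterion valid for all parameters, and divergence from almost every start when both parameters are at most 6.

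## 1 Introduction

In zero-sum games, the time averages of no-regret learning approach the Nash equilibria even when the strategies themselves do not. A convincing counterexample to learning in general games must therefore concern these averages, the *cumulative distributions*. Shapley [11] gave one for fictitious play, and Daskalakis et al. [5] gave one for multiplicative weights.

Their main result, Theorem 1 of [5], concerns two players who observe expected payoffs in Shapley's game and update with parameters $1+\epsilon_R$ and $1+\epsilon_C$. It states that the cumulative distributions diverge unless the initial weights satisfy $r_i=c_i^\alpha$, where $\alpha=\ln(1+\epsilon_R)/\ln(1+\epsilon_C)$. The proof is written out for $\epsilon_R=\epsilon_C$, and we know of no other. It first estimates the growth of a potential function, treating the boundary separately. A case analysis then leads the players to a nearly pure configuration. Finally, an induction shows that successive phases of play lengthen geometrically.

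Our proof needs no growth rate for the potential and no phases. It tracks the probability of a *tie*, meaning that both players choose the same strategy. Any orbit that comes arbitrarily close to the boundary makes ties rare at some time. One inequality then shows both that ties remain rare and that the smallest probability decays exponentially. Such decay is impossible if the cumulative distributions converge. The argument, in Section 3, uses only compactness and Jensen's inequality.

The case $\epsilon_R\ne\epsilon_C$ cannot be proved as stated, because it has counterexamples for every such pair of parameters. Thus we prove the theorem of [5] for exactly the parameters at which it is true. Section 4 gives the counterexamples and a corrected statement. Section 5 gives a short proof of the result stated in [5] for sampled play. The main proof depends on neither section.

Several ingredients come from earlier work. The potential in Lemma 1 and its one-step increase are from [5]. The six profiles without a tie form Shapley's cycle. Its connection to time averages of the continuous-time replicator dynamics is due to Gaunersdorfer and Hofbauer [6]; see also [8]. Biggar and Papadimitriou [3] and Abbadi, Laraki and Mertikopoulos [1] recently gave general conditions under which such sets attract nearby continuous-time orbits, and the exponent we bound in Lemma 3 is the "payoff flux" of [1]. Our task differs in that the steps are discrete and arbitrarily large, and the start need not be near the cycle. Reading time averages from logarithmic ratios, and using a product of probabilities as a Lyapunov function, are classical devices [7]. Bailey and Piliouras [2] use a potential of the latter kind for multiplicative weights in zero-sum games.

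## 2 The Model

### 2.1 Learning Environments and Algorithms

Let $\Delta$ be the set of distributions on three strategies, indexed modulo 3. At time $t$ the row and column players hold $r_t,c_t\in\Delta$, with coordinates $r_{i,t}$ and $c_{i,t}$. When discussing a single step, we drop $t$ and mark new values with a prime. Put
$$a=\ln(1+\epsilon_R)>0,\qquad b=\ln(1+\epsilon_C)>0 .$$
Given a payoff vector $P$, the row player updates by
$$r_i'=\frac{r_i\,e^{aP_i}}{\sum_j r_j\,e^{aP_j}} .$$
The column player does the same with $b$. There are three environments, described here for the row player with payoff matrix $R$.

- In the *distribution payoff setting*, $P=Rc$.
- In the *stochastic setting*, strategies $i\sim r$ and $j\sim c$ are drawn independently, and $P$ is column $j$ of $R$.
- In the *multi-armed setting*, the same draws are made, $P_i=R_{ij}/r_i$, and the other entries of $P$ are zero.

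The cumulative distributions are $\bar r_t=\frac1t\sum_{k<t}r_k$ and $\bar c_t=\frac1t\sum_{k<t}c_k$. Including the term $k=t$, as [5] does, changes them by $O(1/t)$.

Initial distributions are fully mixed unless we say otherwise. This assumption is implicit in [5], whose potential is otherwise undefined. Some such assumption is necessary, since pure strategies never move.

### 2.2 The Game

The payoff matrices are
$$R=\begin{pmatrix}0&1&2\\2&0&1\\1&2&0\end{pmatrix},\qquad C=R^T .$$
The unique Nash equilibrium is $(\pi,\pi)$, where $\pi=(\frac13,\frac13,\frac13)$. The players' expected payoff vectors are $Rc$ and $Rr$. Writing $s=\sum_i r_ic_i$ for the probability of a tie, we have
$$(Rc)_i=1-c_i+c_{i-1},\qquad r^TRc+c^TRr=3(1-s). \tag{1}$$

## 3 Distribution Payoff Setting

In this setting one step is a continuous map $F:\Delta^2\to\Delta^2$ that preserves supports. The dynamics are symmetric under cyclic shifts of the strategies, and under exchanging the players together with $a$ and $b$. By (1), whenever the denominators are nonzero,
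$$\frac{r'_{i+1}}{r'_i}=\frac{r_{i+1}}{r_i}\,e^{a(3c_i-1)},\qquad \frac{c'_{i+1}}{c'_i}=\frac{c_{i+1}}{c_i}\,e^{b(3r_i-1)} . \tag{2}$$
Iterating from a fully mixed start gives
$$\ln\frac{r_{i+1,t}}{r_{i,t}}=at\,(3\bar c_{i,t}-1)+O(1),\qquad \ln\frac{c_{i+1,t}}{c_{i,t}}=bt\,(3\bar r_{i,t}-1)+O(1). \tag{3}$$
Call the orbit *bounded* if these six logarithms stay bounded. Equivalently, all six probabilities stay bounded away from zero.

**Theorem 1.** *Let $\epsilon_R,\epsilon_C>0$ be arbitrary.*

*(i) On a bounded orbit, $\bar r_t$ and $\bar c_t$ converge to $\pi$. On an unbounded orbit, neither converges, and*
$$\liminf_{t\to\infty}\big(\|\bar r_t-\pi\|_\infty+\|\bar c_t-\pi\|_\infty\big)\ge\tfrac16 . \tag{4}$$

*(ii) If $\epsilon_R=\epsilon_C$, the cumulative distributions diverge if and only if $r_0\ne c_0$.*

The proof has three parts: distinct starts give unbounded orbits, unbounded orbits make ties rare, and rare ties force exponential decay. Only the first part needs equal parameters.

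**Lemma 1.** *If $a=b$ and $r_0\neq c_0$, the orbit is unbounded.*

*Proof.* Let $\ell_i=\ln(r_i/c_i)$ and $\Phi=\max_i\ell_i-\min_i\ell_i$. Consider a fully mixed pair with $\Phi>0$. Any two indices are cyclically adjacent, so after exchanging the players if necessary, $\Phi=\ell_i-\ell_{i+1}$ for some $i$. Then $r_i/c_i$ is the largest of the three ratios and $r\ne c$, so $r_i>c_i$. By (2),
$$\Phi'\ge \ell_i'-\ell_{i+1}'=\Phi+3a(r_i-c_i)>\Phi .$$
If the orbit were bounded, its closure would be a compact set of fully mixed pairs that $F$ maps into itself. On this set $\Phi$ would attain a positive maximum, and one more step would exceed it. □

To measure ties, we use the weighted geometric means
$$m_i=r_i^{\nu/a}c_i^{\nu/b},\qquad\text{where } \nu=\frac{ab}{a+b},\qquad\text{and put } M=\max_i m_i .$$
The two exponents sum to 1. For equal parameters, $m_i=\sqrt{r_ic_i}$.

**Lemma 2.** *(i) If the initial pair has $r_i=0<c_i$ or $c_i=0<r_i$ for some $i$, then $M\to0$ along its orbit.*

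*(ii) Along every unbounded fully mixed orbit, $\inf M=0$.*

*Proof.* (i) By symmetry, assume $r_1=0<c_1$. By (2), each step multiplies $c_2/c_1$ by $e^{-b}$, so $c_2\to0$. If $r_2>0$, the factor multiplying $r_3/r_2$ therefore tends to $e^{-a}$, so $r_3\to0$. If $r_2=0$, then $r_3=1$ and each step multiplies $c_3/c_1$ by $e^{-2b}$, so $c_3\to0$. In both cases all three $m_i$ tend to zero.

(ii) Each player's three logarithms in (3) sum to zero, so one of the six is unbounded above. By symmetry, let it be $\ln(r_2/r_1)$. Consider the times just before $r_2/r_1$ sets a new record. At these times $c_1>1/3$, by (2). Also $r_1\to0$ along them, because the records tend to infinity and one step multiplies the ratio by at most $e^{2a}$.

The orbit thus has a limit point $z$ with $r_1=0<c_1$. By continuity, every $F^n(z)$ is also a limit point of the orbit, and $M(F^n(z))\to0$ by (i). □

The next lemma takes the place of the analysis of phases.

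**Lemma 3.** *There is $\eta\in(0,1/3)$, depending only on $a$ and $b$, such that every pair in $\Delta^2$ with $M<\eta$ satisfies*
$$M'\le M\qquad\text{and}\qquad m_1'm_2'm_3'\le e^{-\nu}\,m_1m_2m_3 .$$

*Proof.* Jensen's inequality, applied to the normalizing sum, gives $r_i'\le r_i\,e^{a((Rc)_i-r^TRc)}$, and likewise $c_i'\le c_i\,e^{b((Rr)_i-c^TRr)}$. By (1),
$$(Rc)_i+(Rr)_i-r^TRc-c^TRr=3s-r_i-c_i+(r_{i-1}+c_{i-1}-1).$$
The last parenthesis is at most $r_{i-1}c_{i-1}\le s$. Hence
$$m_i'\le m_i\,e^{\nu(4s-r_i-c_i)} . \tag{5}$$

Let $\theta=\max(\nu/a,\nu/b)<1$. Then $(r_ic_i)^\theta\le m_i$, so $s\le3M^{1/\theta}$. Since $1/\theta>1$, we can choose a positive $\eta<\min(1/3,1/\nu)$ such that $M<\eta$ implies $4s\le M$.

Suppose $M<\eta$. We have $m_i\le r_i+c_i$, and $xe^{-\nu x}$ is increasing on $[0,1/\nu]$. So (5) gives
$$m_i'\le m_ie^{-\nu m_i}\,e^{\nu M}\le M .$$
For the second claim, multiply (5) over $i$. The exponents sum to $\nu(12s-2)\le\nu(3M-2)\le-\nu$. □

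**Proof of Theorem 1.** (i) The bounded case is immediate from (3). On an unbounded orbit, Lemma 2 gives a time at which $M<\eta$, and Lemma 3 applies at every step from then on. Taking logarithms,
$$-\frac1a\sum_i\ln r_{i,t}-\frac1b\sum_i\ln c_{i,t}\ \ge\ t-O(1).$$
The largest coordinate of $r_t$ is at least $1/3$. Comparing the other two with it through (3) gives
$$-\frac1a\sum_i\ln r_{i,t}\le6t\,\|\bar c_t-\pi\|_\infty+O(1).$$
The same holds with the players exchanged, and (4) follows.

It remains to show that if one cumulative distribution converges, then both converge to $\pi$, contradicting (4). Suppose $\bar r_t\to\rho$. If some $\rho_i<1/3$, then (3) gives $c_{i+1}\to0$, so the average of $c_{i+1}$ also tends to zero. Repeating this reasoning, $r_{i+2}$, $c_i$, $r_{i+1}$ and $c_{i+2}$ tend to zero in turn. This is impossible, as $c_1+c_2+c_3=1$. Hence $\rho=\pi$.

Now fix $i$ and $\delta>0$. The mean of $r_{i,k}$ over $t\le k\le(1+\delta)t$ tends to $1/3$, so for large $t$ one of these terms is at least $1/4$. A step multiplies $r_i$ by at most $e^{2a}$, so $r_{i,t}\ge e^{-2a\delta t}/4$. Thus $\ln r_{i,t}=o(t)$ for every $i$, and (3) gives $\bar c_t\to\pi$.

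(ii) If $r_0\ne c_0$, combine Lemma 1 with (i). If $r_0=c_0$, then $r_t=c_t$ and hence $M\ge1/3$ at all times. The orbit is then bounded by Lemma 2, and (i) gives convergence. ■

## 4 Unequal Update Parameters

Here $\alpha=a/b$. Since weights need not be normalized, we read the exceptional condition of [5] as $r\propto c^\alpha$, meaning that $r_i/c_i^\alpha$ does not depend on $i$. A counterexample under this reading also refutes the literal one.

When $\alpha\ne1$, an index maximizing $r_i/c_i^\alpha$ need not satisfy $r_i>c_i$, so the potential argument breaks down. The statement fails as well.

**Proposition 1.** *For all $a,b>0$ and every fully mixed $r_0$, there is a fully mixed $c_0$ for which both cumulative distributions converge to $\pi$. If $a\neq b$, such convergence occurs from some fully mixed pair with $r\not\propto c^\alpha$.*

*Proof.* We use the Knaster–Kuratowski–Mazurkiewicz lemma [9]: closed sets $A_1,A_2,A_3\subseteq\Delta$ have a common point if every $x\in\Delta$ lies in some $A_i$ with $x_i>0$.

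Fix $r_0$ and $n$, and let $A_i=\{c_0\in\Delta: c_{i,n}\ge r_{i,n}\}$. The support of $c_0$ has mass 1 under $c_n$ and mass at most 1 under $r_n$, so the lemma applies. It yields a $c_0$ with $c_n=r_n$, and therefore $M\ge1/3$ at time $n$. By Lemma 3, $M\ge\eta$ at all times up to $n$.

The sets $\{c_0: M\ge\eta\text{ at all times up to }n\}$ are thus nonempty, compact and nested. Choose $c_0$ in their intersection. It is fully mixed by Lemma 2(i), and its orbit is bounded by Lemma 2(ii). Theorem 1 gives convergence.

Now let $a\ne b$ and take $r_0\ne\pi$. Both $(r_0,c_0)$ and $(r_1,c_1)$ start bounded orbits. The condition $r\propto c^\alpha$ says that $\frac1a\ln(r_{i+1}/r_i)=\frac1b\ln(c_{i+1}/c_i)$ for all $i$. If it held at both times 0 and 1, then (2) would give $r_0=c_0$. Then $r_0\propto r_0^\alpha$, which forces $r_0=\pi$. So one of the two pairs is the required start. □

For parameters of ordinary size, it remains true that convergence is exceptional.

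**Theorem 2.** *Suppose $ab<4$, which holds whenever $\epsilon_R,\epsilon_C\le6$. Then, outside a set of initial pairs of Lebesgue measure zero, both cumulative distributions diverge and (4) holds.*

*Proof.* By Theorem 1, it suffices to show that the starts of bounded orbits form a null set. Let $H$ be the plane of vectors in $\mathbb R^3$ with sum zero. The coordinates $u_i=\frac1a\ln(r_{i+1}/r_i)$ and $v_i=\frac1b\ln(c_{i+1}/c_i)$ identify the fully mixed pairs analytically with $H^2$. With $p=r-\pi$ and $q=c-\pi$, equation (2) reads
$$F(u,v)=(u+3q,\;v+3p).$$

Pinsker's inequality states that $\sum_i x_i\ln(x_i/y_i)\ge\frac12\|x-y\|_1^2$ for distributions $x,y$. Also $\frac12\|d\|_1^2\ge\|d\|_2^2$ for $d\in H$. Therefore
$$-a\langle u,p\rangle=\sum_i r_i\ln\frac{r_i}{r_{i+1}}\ge\sum_i(r_i-r_{i+1})^2=3\|p\|_2^2 ,$$
and similarly $-b\langle v,q\rangle\ge3\|q\|_2^2$. It follows that
$$\langle u,v\rangle-\langle u',v'\rangle\ge9\Big(\tfrac1a\|p\|_2^2+\tfrac1b\|q\|_2^2-\langle p,q\rangle\Big).$$
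The right side is positive definite because $ab<4$. On a bounded orbit the left side has bounded partial sums, so $p,q\to0$. Every bounded orbit thus converges to the origin of $H^2$.

Let $(Dx)_i=x_{i+1}-x_i$ on $H$. The derivative of $F$ at the origin is
$$\begin{pmatrix}I&bD^{-1}\\aD^{-1}&I\end{pmatrix}.$$
Its eigenvalues are $1\pm\sqrt{ab}/(\omega-1)$, where $\omega$ ranges over the two primitive cube roots of unity. Their squared moduli are $1\mp\sqrt{ab}+ab/3$, of which two lie in $(0,1)$ and two exceed 1.

The stable manifold theorem [12] applies to such a hyperbolic fixed point of a local diffeomorphism. It says that the points whose forward orbits remain in a sufficiently small neighborhood lie on a two-dimensional $C^1$ submanifold $W$. Hence every bounded orbit starts in $\bigcup_{n\ge0}F^{-n}(W)$.

We finish as in the standard argument for avoiding saddle points [10]. The Jacobian determinant of $F$ is real analytic and nonzero at the origin, so it vanishes only on a null set. Elsewhere $F$ is a local diffeomorphism. Preimages of null sets are therefore null, and so is the union above. ■

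## 5 Stochastic and Multi-armed Settings

Let $B$ be the set of pairs whose six coordinates lie in $(\frac13-0.2,\frac13+0.2)=(\frac2{15},\frac8{15})$. Theorem 2 of [5] asserts that, except with inverse exponential probability, the stochastic dynamics have left $B$ by time $t$ or are far from the equilibrium. An analogous result is announced there for the multi-armed setting.

The first alternative already holds with that probability, because a long run of identical draws forces an exit. D'Andrea, Gensbittel and Renault [4] use such runs to restrict the possible limits of exponential weights.

**Proposition 2.** *Let $n=\lceil(\ln4)/a\rceil$. In both sampled settings, and from any start, the probability of remaining in $B$ at all times up to $t$ is at most $\big(1-(2/15)^{2n}\big)^{\lfloor t/n\rfloor}$.*

*Proof.* In $B$ we have $1/4<r_2/r_1<4$, and the profile $(2,1)$ is drawn with probability at least $(2/15)^2$. This draw multiplies $r_2/r_1$ by $e^{2a}$ in the stochastic setting, and by $e^{2a/r_2}\ge e^{2a}$ in the multi-armed setting. Since $e^{2an}\ge16$, the pair cannot remain in $B$ through $n$ consecutive such draws. From any point of $B$, the probability of leaving within $n$ steps is thus at least $(2/15)^{2n}$. Apply this to successive blocks of $n$ steps. □

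Like the statement in [5], this is an exit bound for fixed parameters. We make no claim about cumulative distributions in these two settings.

## 6 Conclusions and Open Problems

In Shapley's game with expected payoffs, the cumulative distributions converge exactly when all probabilities stay bounded away from zero. For equal parameters, this happens only from identical starts. For arbitrary parameters, every fully mixed $r_0$ has at least one partner $c_0$ that gives convergence.

Two questions about unequal parameters remain. Is that partner unique? And does Theorem 2 hold when $ab\ge4$? In that range Theorem 1(i) still applies, and Lemma 3 provides a nonempty open set of divergent starts, but we have not shown that the convergent starts have measure zero.
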